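# Stationarity Detection at the Cover Time

Claude

*Autonomous unpublished manuscript*

Let $\boldsymbol X$ be an irreducible Markov chain on a known finite set, with unknown transition matrix, observed along a single trajectory. Asmussen, Glynn and Thorisson showed that $\boldsymbol X$ can be stopped so that it is exactly stationary, and Propp and Wilson obtained an exact sample within 15 expected cover times. No exact rule can finish before the cover time. We construct a rule which, for every such chain and every initial state, overshoots the cover time by at most $400L$ steps on average. Here $L$ is the mean commute time between the initial state and a stationary state. It is at most twice the largest mean hitting time, and its stationary average is twice Kemeny's constant. The rule therefore attains the optimal leading constant 1 whenever $L$ is of smaller order than the cover time. Even in that regime, there are chains on which every exact stopping rule overshoots by order $L$. Neither reversibility, aperiodicity nor a bound on the mixing time is assumed.

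Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]: Markov Processes

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Coupling from the past, cover time, exact sampling, initial transient, regenerative cycles

## 1. INTRODUCTION

A simulation started in an arbitrary state gives biased observations of the steady state. The bias disappears if recording begins at a random time at which the process has exactly its stationary distribution. Asmussen, Glynn and Thorisson [4] asked whether such a time can be found from the simulated values alone. They showed that this is impossible for the class of all positive recurrent chains on a countably infinite set. Their main positive result (Theorem 3.1 and Remark 3.1 of [4]) is that it is possible for the irreducible chains on a given finite set. They left the design of efficient rules open, and the present paper determines how long one has to wait.

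Several authors have shortened the wait. Aldous [2] gave an efficient approximate sampler, and Lovász and Winkler [8] gave an exact stopping rule whose mean is polynomial in the largest mean hitting time. Propp and Wilson [10] produced an exact sample from a single trajectory in expected time at most $15\,t_{\rm cov}$, where $t_{\rm cov}$ is the largest mean cover time, and showed that the cover time is a lower bound. To our knowledge, theirs is the best general bound in this setting. Faster methods use additional resources: restarts from states of the algorithm's choosing [10, 13], a known minorization [7], or a known mixing bound and computable transition probabilities [6]. Crank and Fill [5] showed that an exact single-trajectory rule cannot be interruptible.

We replace the multiplicative loss in [10] by an additive one. Our stopping time $T$ satisfies

$$0\le \mathbb E_x(T-T_{\rm cov})\le 400\,L(x)$$

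for every irreducible chain on the given set and every initial state $x$. Here $T_{\rm cov}$ is the cover time of the observed trajectory, and $L(x)$ is the mean commute time between $x$ and a stationary state. The term $L(x)$ is negligible for many familiar chains, and it can be exponentially smaller than the cover time. In such cases the rule is asymptotically optimal. When $L(x)$ is comparable to $t_{\rm cov}$, the displayed bound has the same order as that of [10] and a worse constant. A variant of the rule covers this case as well: it returns an exact sample within both $14.9\,t_{\rm cov}$ and $\mathbb E_xT_{\rm cov}+2400L(x)$ expected steps.

The construction uses several known ideas. Exactness comes from coupling from the past [9], and the use of first visits along one trajectory to update all states at once comes from [10]. The stationary regime is represented by a length-biased cycle with a uniform mark, as in [11] and Section 4 of [4]. Some of our moves are those of an independence sampler [12], and covering by i.i.d. cycles was studied in [1]. What is new is a reversible move in which one observed cycle serves both to cover the state space and to raise a truncation level, together with an estimate showing that restarts cost only $O(L)$ steps in total.

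Section 2 contains the definitions and the lower bounds. Section 3 states the main theorem and describes the algorithm, whose run length is bounded in Section 4. Section 5 discusses the variant and some open questions, and Section 6 gives examples. The propositions are proved in the Appendix.

## 2. THE COST OF DETECTION: DEFINITIONS AND LOWER BOUNDS

Fix a set $S$ with $s\ge2$ elements, and let $\mathscr M^{(s)}$ be the class of irreducible transition matrices on $S$. We observe a chain $\boldsymbol X=\{X_n\}$ with unknown matrix $K\in\mathscr M^{(s)}$ and stationary distribution $\pi$. Independent uniform random variables $U_0,U_1,\ldots$ are available for randomization.

*Definition 2.1.* A *sampling rule* consists of a stopping time $\beta$ for $\{(X_n,U_n)\}$ and an $S$-valued function $Z$ of $\{(X_n,U_n)\}_{n\le\beta}$, both specified without reference to $K$. We require that $\beta<\infty$ a.s. and that $Z$ have law $\pi$, for every $K\in\mathscr M^{(s)}$ and every initial state. If $Z=X_\beta$, we call $\beta$ a *uniform stationarity detection time*.

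After such a time the chain is strictly stationary, by the strong Markov property. The cost of a rule is the number of transitions observed.

Put $T_y=\inf\{n\ge0:X_n=y\}$, $H(x,y)=\mathbb E_xT_y$ and $T_{\rm cov}=\max_yT_y$, and let

$$t_{\rm cov}=\max_x\mathbb E_xT_{\rm cov},\qquad t_{\rm hit}=\max_{x,y}H(x,y),\qquad t_{\rm avg}=\sum_y\pi_yH(x,y).$$

By the random target lemma [3, Ch. 2], which holds for all irreducible finite chains, $t_{\rm avg}$ does not depend on $x$. It is known as Kemeny's constant. For $o\in S$ define

$$L(o)=\sum_y\pi_y\bigl(H(o,y)+H(y,o)\bigr).$$

Then

$$t_{\rm avg}\le L(o)\le 2t_{\rm hit}\le 2t_{\rm cov},\qquad \sum_o\pi_oL(o)=2t_{\rm avg}. \tag{2.1}$$

Averaging the inequality $H(x,o)\le H(x,y)+H(y,o)$ over $y$ with weights $\pi_y$ gives

$$1\le\max_xH(x,o)\le L(o). \tag{2.2}$$

The first lower bound is due in essence to Propp and Wilson [10]. We include a proof because we use it in pathwise form.

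PROPOSITION 2.1. *Every sampling rule satisfies $\beta\ge T_{\rm cov}$ a.s., for every $K\in\mathscr M^{(s)}$ and every initial state.*

A stationarity detection time may have to run for a further period of order $L$, even when $L$ is much smaller than the cover time.

PROPOSITION 2.2. *For each $n\ge2$ there is a chain on $\{0,1,\ldots,n\}$ with $L(0)=2n-1$ and $\mathbb E_0T_{\rm cov}\ge2n\log n$, for which every uniform stationarity detection time $T$ satisfies*

$$\mathbb E_0(T-T_{\rm cov})\ge L(0)/4.$$

## 3. STOPPING A FINITE CHAIN NEAR ITS COVER TIME

Our main result matches both lower bounds, the second up to a constant factor.

THEOREM 3.1. *Fix a reference state $o\in S$. The time $T$ produced by Algorithm A below is a uniform stationarity detection time, and for every $K\in\mathscr M^{(s)}$ and $x\in S$,*

$$\mathbb E_xT\le\mathbb E_oT_{\rm cov}+400\,L(o). \tag{3.1}$$

*In particular, if the initial state is taken as the reference state, then*

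$$0\le\mathbb E_x(T-T_{\rm cov})\le400\,L(x)\le800\,t_{\rm hit}.$$

Combining this with Proposition 2.1 gives the sharp leading constant.

COROLLARY 3.1. *Along any sequence of finite irreducible chains and reference states with $L(o)/t_{\rm cov}\to0$, we have $\max_x\mathbb E_xT/t_{\rm cov}\to1$. No sampling rule has a ratio below 1. The hypothesis holds for every choice of reference states if $t_{\rm hit}/t_{\rm cov}\to0$.*

From now on $o$ is fixed and $L=L(o)$. The visits to $o$ split the trajectory into i.i.d. *cycles* $c=(c(0),\ldots,c(\ell-1))$, where $c(0)=o$ and the other entries differ from $o$. Let $P(c)$ be the probability of the cycle $c$, and let $m=\mathbb E\ell=1/\pi_o$. Let $\rho_y$ be the probability that a cycle visits $y$. Wald's identity gives

$$m/\rho_y=H(o,y)+H(y,o),\qquad y\ne o. \tag{3.2}$$

A *marked cycle* is a pair $\xi=(c,a)$ with $0\le a<\ell$. Its *state* is $c(a)$, its *age* is $a$, and its *remainder* is $r=\ell-1-a$. Its *past* is $(c(0),\ldots,c(a))$ and its *future* is the rest of $c$. The formula

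$$\pi^*(c,a)=P(c)/m$$

defines a probability distribution on the countable set of marked cycles. Under $\pi^*$ the state has law $\pi$, by the cycle formula for the stationary distribution. Given the past, the future is distributed as the chain run from $c(a)$ until just before it next enters $o$. We shall generate a marked cycle with law $\pi^*$.

The first step is to turn each observed cycle into a random map that preserves $\pi^*$. Fix an integer $b\ge1$, the *level*. Call a marked cycle *young* if $a<b$, *old* if $a\ge b$, and *near* if $\min(a,r)<2b$. Every young marked cycle is near.

A cycle $c$ has at most $4b$ near markings. We choose each of them with probability $1/(4b)$, and none with the remaining probability. The chosen marked cycle $\eta$, if there is one, is the *proposal*. Thus

$$\mathbb P(\eta=\xi)=\frac m{4b}\,\pi^*(\xi)\qquad\text{for every near }\xi. \tag{3.3}$$

The pair $(c,\eta)$ defines two maps. The *anchor map* sends every near $\xi$ to $\eta$ if a proposal exists, and otherwise changes nothing. It fixes every $\xi$ that is not near. The *splicing map* acts as follows:

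(a) If $\xi$ is old and $c$ visits the state of $\xi$, then the future of $\xi$ is replaced by the part of $c$ that follows its first visit to that state.

(b) If $\xi$ is old and near, $c$ avoids the state of $\xi$, and there is a young proposal $\eta$, then $\xi$ is sent to $\eta$.

(c) If $\xi$ is young, there is an old proposal $\eta$, and the cycle of $\xi$ avoids the state of $\eta$, then $\xi$ is sent to $\eta$.

In all other cases $\xi$ is fixed. The avoidance condition in (b) keeps this move from interfering with (a), and (c) is its exact reverse. Neither map requires knowledge of $K$.

PROPOSITION 3.1. *Let $F$ be the anchor map or the splicing map at a fixed level. If $\xi$ has law $\pi^*$ and is independent of $(c,\eta)$, then $F(\xi)$ has law $\pi^*$.*

The second step is to choose the levels. A cycle observed at level $b$ is *long* if $\ell>b$ and *short* otherwise. All markings of a short cycle are young, so it gives a proposal with probability $\ell/(4b)$.

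**Algorithm A.** (Generating a stationary r.v. $Z$ and a stationarity detection time $T$)

1. Wait until the chain is at $o$. Let $j\leftarrow0$, $b\leftarrow1$, $A\leftarrow\{o\}$, *anchored* $\leftarrow$ false.
2. Let $j\leftarrow j+1$. Observe the next cycle $c_j$, of length $\ell_j$, and draw its proposal $\eta_j$ at level $b$. Store as $F_j$ the splicing map if *anchored* is true, and the anchor map otherwise.
3. If $\ell_j>b$, let $b$ be the least power of 2 that is at least $\ell_j$, let $A\leftarrow\{o\}$, *anchored* $\leftarrow$ false, and return to 2.
4. If *anchored* is true, add the states of $c_j$ to $A$; else let $i\leftarrow j$.
5. If $\eta_j$ exists, let $b\leftarrow2b$, *anchored* $\leftarrow$ true.
6. If $A\ne S$, return to 2.
7. Let $Z$ be the state of $F_1\circ\cdots\circ F_{i-1}(\eta_i)$.
8. Let $T$ be the first time, from the present one on, at which the chain is at $Z$.

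Step 7 uses stored data only. Let $N$ be the number of cycles observed before it is reached. The final value of $i$ is the index of the last cycle observed with *anchored* false. That cycle is short and has a proposal, and cycles $i+1,\ldots,N$ are short.

PROPOSITION 3.2. *If $N<\infty$, then $F_i\circ\cdots\circ F_N$ is constant, with value $\eta_i$.*

We show in Section 4 that $N<\infty$ a.s. Granting this, exactness follows by the argument of [9]. Continue steps 2–5 forever, so that $F_n$ is defined for all $n$, and let $\xi$ have law $\pi^*$ and be independent of the whole run. The level and type of $F_n$ are determined by the first $n-1$ cycles and proposals. Conditionally on these, $F_n(\xi)$ has law $\pi^*$ by Proposition 3.1. By induction,

$$F_1\circ\cdots\circ F_n(\xi)\ \text{ has law }\pi^*\text{ for every }n. \tag{3.4}$$

For $n\ge N$ this variable equals $F_1\circ\cdots\circ F_{i-1}(\eta_i)$, by Proposition 3.2. Letting $n\to\infty$ shows that $X_T=Z$ has law $\pi$.

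## 4. THE RUN LENGTH

We measure progress by the expected work that remains. For $o\in A\subseteq S$, let $\varphi(A)$ be the expected number of fresh cycles needed to visit all states outside $A$. Identifying a cycle with its set of states, define its *gain* by

$$g(A,c)=\varphi(A)-\varphi(A\cup c)\ge0.$$

Conditioning on the first cycle gives

$$\mathbb Eg(A,c)=1\quad(A\ne S),\qquad g(S,c)=0. \tag{4.1}$$

The quantity $m\varphi(\{o\})$ is the expected time to cover $S$ from $o$ and then return to $o$. By (2.2),

$$m\varphi(\{o\})\le\mathbb E_oT_{\rm cov}+L. \tag{4.2}$$

A long cycle makes the algorithm discard its progress. The danger is that the cycles that reach the rarest states, and so carry the largest gains, might also be very long. The next result excludes this.

PROPOSITION 4.1. *We have $\mathbb E\ell^3\le9mL^2$. Moreover, $\mathbb E[g(A,c)\,\ell^2]\le9L^2$ for every $A\ni o$.*

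Call a cycle *wasted* if it is long or is observed with *anchored* false. Let $w$ be the supremum of the indices of wasted cycles when steps 2–5 are continued forever.

PROPOSITION 4.2. *For $j\ge0$, let $A_j\ni o$ be any set determined by the first $j$ cycles and proposals. Then*

$$m\,\mathbb E\sum_{j\le w}g(A_{j-1},c_j)\le363\,L.$$

We can now complete the proof of Theorem 3.1. Let $A_j$ be the value of $A$ after cycle $j$, and put $g_j=g(A_{j-1},c_j)$. Let $n\le N$ be finite, and let $k$ be the last wasted index not exceeding $n$; it exists because the first cycle is wasted. Then $A_k=\{o\}$, and the gains of cycles $k+1,\ldots,n$ telescope to at most $\varphi(\{o\})$. Hence, for every $n$,

$$\sum_{j\le N\wedge n}g_j\le\varphi(\{o\})+\sum_{j\le w}g_j .$$

By (4.1), the left side has mean $\mathbb E(N\wedge n)$. Letting $n\to\infty$ and using (4.2) and Proposition 4.2, we obtain

$$m\,\mathbb EN\le\mathbb E_oT_{\rm cov}+364\,L. \tag{4.3}$$

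In particular $N<\infty$ a.s., so $Z$ has law $\pi$ by Section 3.

By Wald's identity, $m\,\mathbb EN$ is the expected duration of the $N$ cycles. Step 1 takes $H(x,o)\le L$ transitions on average. Step 8 starts at $o$ and takes $\mathbb EH(o,Z)=t_{\rm avg}\le L$ on average. Adding these terms proves (3.1). The last assertion of the theorem follows from Proposition 2.1 and (2.1). □

## 5. FURTHER DISCUSSION

We have not optimized the constant 400. For chains with $L$ comparable to $t_{\rm cov}$, it is better to abandon Algorithm A when it runs late and to finish by a cruder method. This gives a single rule that also stays within the guarantee of [10].

PROPOSITION 5.1. *There is a sampling rule such that, for every $K\in\mathscr M^{(s)}$ and $x\in S$,*

$$\mathbb E_x\beta\le\min\bigl\{14.9\,t_{\rm cov},\ \mathbb E_xT_{\rm cov}+2400\,L(x)\bigr\}.$$

Some hypothesis is needed in Corollary 3.1. For the two-state chain that switches with probability $p$, we have $t_{\rm cov}=1/p$. The argument for Proposition 2.2 shows that every uniform stationarity detection time has mean at least $3/(2p)$. We do not know the best constant that is valid for all chains simultaneously.

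The reference state affects the bound but not the exactness. By (2.1), every chain has a state $o$ for which Algorithm A satisfies $\max_x\mathbb E_xT\le t_{\rm cov}+800\,t_{\rm avg}$. It remains open whether a bound $t_{\rm cov}+O(t_{\rm avg})$ can be achieved without being given such a state.

## 6. EXAMPLES

*Example 6.1.* Let the chain jump to each of the other $s-1$ states with equal probability. For this chain, Example 7.1 of [4] bounds the run length of the recursive algorithm given there by $O(s^{2.09\log s})$. Here $t_{\rm cov}=(s-1)\sum_{k<s}1/k$ and $L<2s$. The bound of [10] is asymptotic to $15s\log s$, whereas Theorem 3.1 gives

$$\mathbb ET=s\log s+O(s).$$

By Proposition 2.1, no sampling rule improves on this by more than $O(s)$.

*Example 6.2.* The error term can be negligible even when a single hitting time accounts for the whole cover time. On $\{0,\ldots,s-1\}$, let the chain move from $k$ to $0$ or to $\min(k+1,s-1)$, each with probability $1/2$. Then $\pi_k=2^{-k-1}$ for $k<s-1$, and $\pi_{s-1}=2^{1-s}$. For $k\ge1$ we have $H(0,k)=2^{k+1}-2$ and $H(k,0)=2$. It follows that $L(0)\le s+1$, while $\mathbb E_0T_{\rm cov}=H(0,s-1)=2^s-2$. With $o=0$,

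$$\mathbb E_0T=2^s+O(s).$$

## 7. APPENDIX: PROOFS

PROOF OF PROPOSITION 2.1. Fix a path $(x_0,\ldots,x_t)$ that avoids some state $v$, and fix $z\in S$. Let $\kappa$ be the probability, over the uniform variables, that the rule stops at time $t$ with output $z$ when shown this path. It does not depend on $K$. Exactness gives

$$\kappa\prod_{n<t}K(x_n,x_{n+1})\le\pi_z\qquad\text{for all }K\in\mathscr M^{(s)}.$$

If $z\ne v$, take all rows of $K$ uniform except row $v$, which is $(1-\epsilon)\delta_v$ plus $\epsilon$ times the uniform law. If $z=v$, let every row give mass $\epsilon$ to $v$ and spread the rest uniformly over the other states. In both cases $\pi_z\to0$ as $\epsilon\downarrow0$, while the product stays bounded away from zero. Thus $\kappa=0$. There are countably many choices of the path and of $z$, so the result follows. □

PROOF OF PROPOSITION 2.2. For $1\le j,k\le n$, let

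$$K(0,0)=1-\frac1n,\qquad K(0,k)=\frac1{n^2},\qquad K(j,0)=\frac1n,\qquad K(j,k)=\frac{n-1}{n^2}.$$

Then $\pi_0=1/2$, $\pi_k=1/(2n)$ and $H(k,0)=n$. Start the chain at 0. The successive nonzero states are i.i.d. uniform and independent of the times at which they occur. The first occurs after a mean time $n$, and the later gaps have mean 2. Hence $H(0,k)=3n-2$, so that $L(0)=2n-1$, and

$$\mathbb E_0T_{\rm cov}=n+2\Bigl(n\sum_{k\le n}\frac1k-1\Bigr)\ge2n\log n.$$

We have $X_{T_{\rm cov}}\ne0$, and $T\ge T_{\rm cov}$ by Proposition 2.1. The event $X_T=0$ therefore requires a jump from a nonzero state to 0 between these two times. Each step is such a jump with conditional probability at most $1/n$. Thus $1/2\le\mathbb E_0(T-T_{\rm cov})/n$. □

PROOF OF PROPOSITION 3.1. Put $Q(\xi,\xi')=\mathbb P(F(\xi)=\xi')$. We verify that $\pi^*(\xi)Q(\xi,\xi')$ is symmetric for distinct $\xi,\xi'$ of positive mass. For the anchor map this is immediate from (3.3). For the splicing map there are three cases.

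If both are young, both transition probabilities vanish.

If both are old, only (a) can connect them, and they must have the same past, ending in a state $v$. By the strong Markov property, $Q(\xi,\xi')$ is $\rho_v$ times the probability that the chain started at $v$ produces the future of $\xi'$ and then enters $o$. This equals $\pi^*(\xi')$ times a factor that depends only on the common past, which gives the symmetry.

Finally, let $\xi$ be old and $\xi'$ young. Move (a) preserves the age, so only (b) and (c) are relevant. Both transition probabilities vanish unless $\xi$ is near and the cycle of $\xi'$ avoids the state of $\xi$. When these conditions hold, $Q(\xi,\xi')=\mathbb P(\eta=\xi')$ and $Q(\xi',\xi)=\mathbb P(\eta=\xi)$, and (3.3) applies. □

PROOF OF PROPOSITION 3.2. Let $b_j$ be the level at which cycle $j$ is observed, and let $A_j$ be the value of $A$ after that cycle. For $i\le j\le N$, put

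$$E_j=\{\xi:\text{ the state of }\xi\text{ is in }A_j,\text{ or }\min(a,r)<b_{j+1}\}.$$

We have $A_i=\{o\}$ and $b_{i+1}=2b_i$, and a marked cycle with state $o$ has age 0. So $E_i$ is the set of near marked cycles at level $b_i$, all of which $F_i$ sends to $\eta_i$. Since $A_N=S$, the set $E_N$ contains every marked cycle. It remains to prove that $F_j(E_j)\subseteq E_{j-1}$ for $i<j\le N$.

Here $F_j$ is a splicing map and $c_j$ is short. Any proposal is therefore young, and (c) cannot occur. Move (a) produces a remainder below $b_j$, and (b) produces an age below $b_j$. Both results lie in $E_{j-1}$. It is thus enough to show that (a) or (b) applies to every $\xi\in E_j\setminus E_{j-1}$.

Such a $\xi$ is old, and its state is not in $A_{j-1}$. If $c_j$ visits that state, (a) applies. If not, the state is not in $A_j$ either, so $b_j\le\min(a,r)<b_{j+1}$. Then the level was doubled, so $\eta_j$ exists and $\xi$ is near at level $b_j$. Hence (b) applies. □

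PROOF OF PROPOSITION 4.1. For any initial state, (2.2) and the Markov property give

$$\tfrac12\mathbb E[T_o(T_o+1)]=\sum_{t\ge0}\mathbb E[T_o-t;\,T_o>t]\le L\,\mathbb ET_o\le L^2.$$

Given the past of a position in a cycle, its remainder is the hitting time of $o$ from the next state. Since $L\ge1$,

$$\mathbb E[(r+\tfrac12)^2\mid\text{past}]\le2L^2+\tfrac14\le\tfrac94L^2. \tag{7.1}$$

Under $\pi^*$, the variables $a$ and $r$ have the same law, and $\ell=(a+\frac12)+(r+\frac12)$. By Minkowski's inequality, the second moment of $\ell$ under $\pi^*$ is at most $9L^2$. That moment equals $\mathbb E\ell^3/m$, which proves the first claim.

For the second claim, write $c[k]=\{c(0),\ldots,c(k)\}$ and

$$g(A,c)=\sum_{1\le a<\ell}d_a,\qquad d_a=\varphi(A\cup c[a-1])-\varphi(A\cup c[a])\ge0.$$

The term $d_a$ depends only on the past of position $a$. By (4.1) and (7.1),

$$\mathbb E\sum_ad_a\,(\ell-1-a+\tfrac12)^2\le\tfrac94L^2. \tag{7.2}$$

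We need the same estimate with the age in place of the remainder. Let $y\ne o$, and let $\gamma$ be the set of states on a path of the chain from $y$ to $o$, including $y$. The first cycle that visits $y$ has mean index $1/\rho_y$ and contains such a path. Hence $\varphi(A')\le1/\rho_y+\mathbb E\varphi(A'\cup\gamma)$ for every $A'\ni o$. Taking $A'=A\cup c[k-1]$, we find that on $\{\ell>k,\ c(k)=y\}$,

$$\mathbb E\Bigl[\sum_{a\ge k}d_a\Bigm|c(0),\ldots,c(k)\Bigr]\le\frac1{\rho_y}. \tag{7.3}$$

Let hats refer to the reversed chain, $\hat K(x,y)=\pi_yK(y,x)/\pi_x$. Reversing paths gives

$$\mathbb P(\ell>k,\ c(k)=y)=m\pi_y\,\hat{\mathbb P}_y(T_o=k).$$

A cycle traversed backwards is distributed as a cycle of $\hat K$, so $m$ and the $\rho_y$ are the same for both chains. By (3.2), so is $L$, and (2.2) gives $\hat H(y,o)\le L$. Using $a(a+1)=2\sum_{k=1}^ak$, followed by (7.3) and (3.2), we obtain

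$$\mathbb E\sum_ad_a\,a(a+1)\le2\sum_{y\ne o}\frac1{\rho_y}\sum_{k\ge1}k\,\mathbb P(\ell>k,\ c(k)=y)=2\sum_{y\ne o}\frac{m\pi_y}{\rho_y}\hat H(y,o)\le2L^2.$$

Thus $\mathbb E\sum_ad_a(a+\frac12)^2\le\frac94L^2$. Combine this with (7.2) by Minkowski's inequality, for the measure that gives $(c,a)$ the mass $P(c)d_a$. The result is $\mathbb E[g(A,c)\ell^2]\le9L^2$. □

PROOF OF PROPOSITION 4.2. Write $g_j=g(A_{j-1},c_j)$. By (4.1), its conditional mean given the earlier cycles and proposals is at most 1. The levels are powers of 2, they never decrease, and *anchored* changes only when the level does. A cycle observed at level $b$ raises the level with probability

$$q_b=\mathbb P(\ell>b)+\frac{\mathbb E[\ell;\,\ell\le b]}{4b}>0.$$

For a power of two $u$, let $D(u)$ be the number of cycles observed at levels at most $u$. We first show that

$$m\,\mathbb ED(u)\le11u+L. \tag{7.4}$$

The left side is the expected total length of these cycles, which we split into three parts.

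- A short cycle at level $b$ gives a proposal with probability $\ell/(4b)$, and at most one such cycle does so. The short cycles at level $b$ thus have expected total length at most $4b$. Summing over $b\le u$ gives at most $8u$.
- Each long cycle of length at most $u$ raises the level to a new power of 2 lying between its length and $u$. These cycles contribute at most $2u$.
- At most one of the cycles has length greater than $u$. By (2.2), its conditional mean length is at most $u+L$.

This proves (7.4).

Let $B$ be the power of 2 in $[10L,20L)$. For $b\ge B$, put $\delta_b=9L^2/b^2\le0.09$. Proposition 4.1 yields

$$\mathbb E[\ell;\,\ell>b]\le m\delta_b,\qquad\mathbb P(\ell>b)\le\frac{m\delta_b}b,\qquad\mathbb E[g(A,c);\,\ell>b]\le\delta_b. \tag{7.5}$$

In particular $q_b\ge m(1-\delta_b)/(4b)\ge m/(5b)$. So, once level $b$ is reached, the expected number of cycles observed there is at most $5b/m$. The probability that the level ends with a long cycle is $\mathbb P(\ell>b)/q_b\le5\delta_b$. Consequently, given any history at whose end the level is at least $b$, the probability of ever seeing another long cycle is at most

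$$5\delta_b\,(1+4^{-1}+4^{-2}+\cdots)\le7\delta_b. \tag{7.6}$$

Now let $b\ge2B$. Level $b$ can be entered with *anchored* false only through a cycle of length greater than $b/2$, observed at a level at most $b/2$. By (7.4) and (7.5), this has probability at most

$$\mathbb ED(b/2)\,\mathbb P(\ell>b/2)\le12\,\delta_{b/2}=48\,\delta_b. \tag{7.7}$$

If $j\le w$, then cycle $j$ is observed with *anchored* false, or is long, or is followed at some point by a long cycle. We bound these three contributions by (7.7), the last inequality of (7.5), and (7.6), respectively. This gives

$$m\,\mathbb E\sum_{j\le w,\ b_j=b}g_j\le5b\,(48+1+7)\,\delta_b=\frac{2520L^2}b.$$

Sum over $b=2B,4B,\ldots$, and use (7.4) for the levels up to $B$:

$$m\,\mathbb E\sum_{j\le w}g_j\le11B+L+\frac{2520L^2}B.$$

The right side is convex in $B$. It equals $363L$ at $B=10L$ and $347L$ at $B=20L$, so it is at most $363L$. □

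PROOF OF PROPOSITION 5.1. Take $o=X_0$. Group the cycles into consecutive *rounds*, each ending with the first cycle by which it has visited every state. The rounds are i.i.d., with mean duration

$$C=m\varphi(\{o\})\le\mathbb E_oT_{\rm cov}+t_{\rm hit}\le2t_{\rm cov}.$$

We first describe a fallback procedure that generates a marked cycle with law $\pi^*$ in mean time at most $2eC$. Let $\lambda_1,\lambda_2,\ldots$ be the durations of the rounds, and let $J$ be the first $k\ge2$ with $\lambda_k\le\lambda_{k-1}$. Then $\mathbb P(J>k)\le1/k!$, so $\mathbb EJ\le e$.

For $k\ge2$, define a map $G_k$ in two steps. First replace the future of $\xi$ by the future of the first visit to its state in round $k$. Then, if the new remainder is below $\lambda_{k-1}$, replace the result by $Y_k$, a draw from $\pi^*(\,\cdot\mid r<\lambda_{k-1})$ made from separate cycles. Given the earlier rounds, both steps preserve $\pi^*$. The map $G_k$ is constant when $\lambda_k\le\lambda_{k-1}$. As in Section 3, the value of $G_2\circ\cdots\circ G_J$ has law $\pi^*$.

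To draw $Y_k$, put $\theta=\lambda_{k-1}$. For each new cycle choose $V$ uniformly from $\{0,\ldots,\theta-1\}$, and at the first cycle with $V<\ell$ mark the position with remainder $V$. This takes mean time $\theta/\pi^*(r<\theta)$.

We evaluate the composition from $G_J$ down to $G_2$ and draw $Y_k$ only if it is needed. For the analysis, define $G_k$ for all $k\ge2$, and let $\zeta_k$ be the eventually constant value of $G_{k+1}\circ G_{k+2}\circ\cdots$. Given rounds $1,\ldots,k$, it has law $\pi^*$. The draw $Y_k$ is needed exactly when $J\ge k$ and the first step of $G_k$ gives $\zeta_k$ a remainder below $\lambda_{k-1}$. Given rounds $1,\ldots,k-1$, this event has probability $I(J\ge k)\,\pi^*(r<\lambda_{k-1})$ and is independent of the cycles used for $Y_k$. The mean cost of all the draws is therefore

$$\sum_{k\ge2}\mathbb E[\lambda_{k-1};\,J\ge k]\le\mathbb E\sum_{k\le J}\lambda_k\le eC.$$

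The $J$ rounds cost at most a further $eC$, as claimed.

Now let $n_1$ and $n_2$ be the indices of the cycles that end the first two rounds of the trajectory. Run steps 1–7 of Algorithm A, but interrupt it if it has not finished after cycle $n_2$. In that case, generate $\xi$ by the fallback procedure from the subsequent cycles, and return the state of $F_1\circ\cdots\circ F_{n_2}(\xi)$.

The proof of (3.4) still applies when $F_j$ is replaced by the identity for $j>n_2$. Hence $F_1\circ\cdots\circ F_{n_2}(\xi)$ has law $\pi^*$. When $N\le n_2$, it does not depend on $\xi$ and equals the marked cycle in step 7. The rule is therefore exact, and

$$\mathbb E\beta\le2C+2eC\le4(1+e)\,t_{\rm cov}<14.9\,t_{\rm cov}.$$

For the other bound, note that if $w\le n_1$, then every cycle of the second round is added to $A$, so that $N\le n_2$. Apply Proposition 4.2 with $A_j$ equal to the set consisting of $o$ and all states visited in the first $j$ cycles. The gains up to $n_1$ then sum to $\varphi(\{o\})$, so $C\,\mathbb P(w>n_1)\le363L$. With (4.3),

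$$\mathbb E\beta\le m\,\mathbb EN+2eC\,\mathbb P(w>n_1)\le\mathbb E_oT_{\rm cov}+2400L.\qquad\square$$
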